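\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newcommand{\para}[1]{\smallskip\noindent{\bf #1:}~}
\newcommand{\x}{\mathbf{x}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\eps}{{\bm{\epsilon}}}
\newcommand{\del}{{\bm{\delta}}}
\newcommand{\Del}{{\bm{\Delta}}}
\newcommand{\pl}{\underline{p}}
\newcommand{\HH}{\mathcal{H}}

\title{A Short Proof of Certified Robustness of Community Detection\\ via Padding the Perturbation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Community detection is a standard way to summarize a graph, but an attacker can steer its output by editing a few edges. Jia, Wang, Cao, and Gong showed that random edge flipping makes any community detection method provably robust up to a \emph{certified perturbation size}. The known routes to this guarantee construct a worst-case classifier or solve a dual optimization problem, and then need a further argument to cover all smaller perturbations. In this work, we prove the full guarantee with one short chain of inequalities. Specifically, we pad the perturbation to the certified size, and we use twice the fact that a sum is largest when only its positive terms are kept. Moreover, we prove that the guarantee is tight when randomized methods are allowed, show that this proviso is necessary, and express the certified size through a binomial distribution.
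\end{abstract}

\noindent{\bf Keywords:} Community Detection; Certified Robustness; Randomized Smoothing

\section{Introduction}
Social, biological, and commercial networks are often studied by dividing their nodes into communities. This division is fragile. With a few well-chosen edge edits, an attacker can separate nodes that belong together or join nodes that do not~\cite{chen17,waniek}.

Jia, Wang, Cao, and Gong~\cite{jia} gave a provable defense based on randomized smoothing~\cite{lecuyer,cohen}. They flip the connection status of each pair of nodes at random, run a community detection method, and take the more likely answer to the question of whether a given set of nodes shares a community. Their main theorem says that this answer survives any $L$ or fewer edits. Here $L$ is the largest size $l$ at which an explicit quantity $\rho_l$ exceeds $1/2$.

However, the known proofs do more than the theorem asks. The original proof establishes a discrete Neyman--Pearson Lemma and applies it to an extremal set of prescribed probability. Other derivations solve a linear program over classifiers~\cite{lee,boj,chen26} or its dual~\cite{dvi,zhang,saxena}. Each route must also explain why an inequality at size $L$ controls the sizes below $L$.

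In this work, we show that no optimization problem has to be solved. Our proof rests on two observations. First, after its denominator is cleared, the condition $\rho_L>1/2$ is already an upper bound on the sum of the positive terms of a certain signed measure. Second, a small perturbation can be padded to size $L$, and the one event that we need to estimate does not depend on the padding. Therefore, a single threshold handles every perturbation of size at most $L$.

This paper contributes the following:
\begin{itemize}
\item We give a short, self-contained proof of the main theorem of~\cite{jia}, with the same hypothesis and the same certified perturbation size.
\item We prove the companion tightness theorem with a randomized method, and we show that it fails for deterministic methods.
\item We rewrite the condition $\rho_l>1/2$ as one binomial expectation.
\end{itemize}

\section{Background}
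\subsection{Community Detection}
We follow the notation of~\cite{jia}. A graph on a node set $V$ is a vector $\x\in\{0,1\}^n$ with one entry per pair of nodes. A community detection algorithm $\mathcal{A}$ maps $\x$ to a family $\mathcal{A}(\x)$ of subsets that cover $V$. The algorithm may be deterministic or randomized. In the second case, its coins are independent of all other randomness and are included in every probability below.

\subsection{Attacks to Community Detection}
An attacker picks $\del\in\{0,1\}^n$ and replaces $\x$ by the entrywise XOR $\x\oplus\del$. The \emph{support} of $\del$ is $\{i:\delta_i=1\}$, and its \emph{size} $\|\del\|_0$ is the number of such entries. The attack targets a set $\Gamma\subseteq V$ of victim nodes. Let $f(\z)=1$ if some community in $\mathcal{A}(\z)$ contains $\Gamma$, and let $f(\z)=0$ otherwise. A \emph{splitting attack} tries to turn $f$ from 1 to 0, and a \emph{merging attack} tries the reverse.

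\section{Certified Robustness}
\subsection{Randomized Smoothing on Binary Data}
Fix $0<\beta<1$. The noise $\eps\in\{0,1\}^n$ has independent entries with $\Pr(\epsilon_i=0)=\beta$. The smoothed function is $g(\x)=1$ if $\Pr(f(\x\oplus\eps)=1)>1/2$, and $g(\x)=0$ otherwise. For a fixed graph $\x$ and output $y\in\{0,1\}$, we write
\[
P_\del(\z)=\Pr(\x\oplus\del\oplus\eps=\z),\qquad
p_\del=\Pr(f(\x\oplus\del\oplus\eps)=y).
\]
Thus $P_0$ and $p_0$ refer to the unperturbed graph, and $p_\del>1/2$ implies $g(\x\oplus\del)=y$.

Suppose $\|\del\|_0=l$, and let $k(\z)$ count the entries in the support of $\del$ at which $\z$ differs from $\x$. The other entries contribute equal factors to $P_0(\z)$ and $P_\del(\z)$, so
\begin{equation}\label{ratio}
\frac{P_0(\z)}{P_\del(\z)}=r^{\,l-2k(\z)},\qquad\text{where } r=\frac{\beta}{1-\beta}.
\end{equation}

\subsection{Deriving Certified Perturbation Size}
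We first recall the certificate of~\cite{jia}. Let $1/2<\pl\le 1$ and $\|\del\|_0=l$. List the regions $\{\z:P_0(\z)/P_\del(\z)=r^e\}$, for $e=-n,\dots,n$, as $\HH_1,\dots,\HH_{2n+1}$ in descending order of their ratios $h_1,\dots,h_{2n+1}$. Let $\mu$ be the first index with $\sum_{i\le\mu}P_0(\HH_i)\ge\pl$, and put
\begin{equation}\label{rho}
\rho_l=\sum_{i<\mu}P_\del(\HH_i)+\Big(\pl-\sum_{i<\mu}P_0(\HH_i)\Big)\frac{P_\del(\HH_\mu)}{P_0(\HH_\mu)}.
\end{equation}
The region $\HH_\mu$ is nonempty by the choice of $\mu$, and the last fraction equals $1/h_\mu$. The value depends on $\del$ only through $l$, because $k(\z)$ has law $\mathrm{Bin}(l,1-\beta)$ under $P_0$ and $\mathrm{Bin}(l,\beta)$ under $P_\del$. The \emph{certified perturbation size} is
\[
L=\max\{l\in\{0,\dots,n\}:\rho_l>1/2\},
\]
which exists because $\rho_0=\pl$. The following is the main theorem of~\cite{jia}.

\begin{thm}[Certified Perturbation Size]\label{main}
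Let $\x$, $\mathcal{A}$, and $\Gamma$ be arbitrary, and suppose that $p_0\ge\pl>1/2$. Then every $\del$ with $\|\del\|_0\le L$ satisfies $p_\del\ge\rho_L>1/2$. In particular, $g(\x\oplus\del)=y$.
\end{thm}
\begin{proof}
The proof is in Appendix~\ref{app:main}.
\end{proof}

The second theorem of~\cite{jia} says that the hypothesis $p_0\ge\pl$ certifies nothing beyond $L$.

\begin{thm}[Tightness of the Certified Perturbation Size]\label{tight}
Let $|\Gamma|\ge2$ and $\|\del\|_0>L$. Some randomized community detection algorithm has $p_0=\pl$ and $p_\del\le1/2$. For this algorithm, either $g(\x\oplus\del)\ne y$ or the two outputs are tied.
\end{thm}
\begin{proof}
The proof is in Appendix~\ref{app:tight}.
\end{proof}

We add three remarks:
\begin{itemize}
\item Theorem~\ref{main} covers every $\beta\in(0,1)$, both kinds of attack, and both deterministic and randomized algorithms.
\item The condition $|\Gamma|\ge2$ only excludes the case in which $f$ is always 1.
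\item The word ``randomized'' does not appear in the tightness theorem of~\cite{jia}, but it is needed. Appendix~\ref{app:tight} gives a counterexample to the deterministic version for every $n\ge1$.
\end{itemize}

\subsection{Computing Certified Perturbation Size}
The inequality behind Theorem~\ref{main} also removes the ranking of regions from the computation of $L$.

\begin{prop}\label{closed}
Let $0\le l\le n$, let $K\sim\mathrm{Bin}(l,\beta)$, and let $m$ be a median of $K$. Then $\rho_l>1/2$ if and only if
\[
\pl>\tau_l,\qquad\text{where }\ \tau_l=\frac12+\frac12\,\mathbb{E}\big|r^{\,l-2K}-r^{\,l-2m}\big|.
\]
\end{prop}
\begin{proof}
The proof is in Appendix~\ref{app:closed}.
\end{proof}

The expectation has $l+1$ terms and does not involve $n$. For example, $\beta=0.7$ gives $\tau_1=11/14$, $\tau_2=9/10$, and $\tau_3=317/350$.

\section{Evaluation}
Our certificate equals that of~\cite{jia}, so we report no new experiments. Instead, we compare the steps that each known route needs in order to reach Theorem~\ref{main}.

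\para{Neyman--Pearson route} Jia et al.~\cite{jia} prove a variant of the Neyman--Pearson Lemma, choose part of $\HH_\mu$ so as to complete a set of probability exactly $\pl$, and compare $f$ with this set. Such a set need not exist in a finite space, so the choice has to be randomized. The outcome is $p_\del\ge\rho_l$ for $l=\|\del\|_0$. One must still show that $\rho_l>1/2$ for all $l<L$, a step that is left implicit there.

\para{Linear programming route} Lee et al.~\cite{lee}, Bojchevski et al.~\cite{boj}, and Chen et al.~\cite{chen26} minimize $p_\del$ over all randomized classifiers with a given $p_0$. This route needs the optimality of a greedy solution, the monotonicity of the optimum in $p_0$, and its monotonicity in the perturbation size.

\para{Dual route} Dvijotham et al.~\cite{dvi}, Zhang et al.~\cite{zhang}, and Saxena et al.~\cite{saxena} give bounds that, in our notation, take the form
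\[
p_\del\ \ge\ \sup_{s>0}\ \frac1s\Big(\pl-\max_{\|\del'\|_0\le L}\sum_\z\big(P_0(\z)-sP_{\del'}(\z)\big)_+\Big),
\]
where $a_+=\max\{a,0\}$. This is the shortest earlier route that we know, and the closest to ours. To deduce Theorem~\ref{main} from it, one must still locate the inner maximum, for instance by a data processing inequality, and then relate the outer supremum to $\rho_L$.

\para{Our route} Appendix~\ref{app:main} defines one number and two sets, and then writes one chain. It needs no extremal classifier, no divided region, no duality theorem, and no monotonicity lemma. It never considers $\rho_l$ for $l\neq L$. Its only tool is an inequality that holds term by term, and it does not depend on Appendices~\ref{app:tight} and~\ref{app:closed}.

\section{Related Work}
\para{Certificates from hypothesis testing} Cohen et al.~\cite{cohen} used the Neyman--Pearson Lemma~\cite{np} to obtain a tight certificate for Gaussian noise. Lee et al.~\cite{lee} and Jia et al.~\cite{jia} treated discrete noise. The randomized classifier in our proof of Theorem~\ref{tight} is that of Lee et al., who also compute the thresholds $\tau_l$ by a greedy algorithm. Bojchevski et al.~\cite{boj} reduced the regions to binomial counts as in Equation~\ref{ratio}, which already makes the computation independent of $n$. Proposition~\ref{closed} is a compact formula for these known thresholds. Chen et al.~\cite{chen26} observed that deterministic classifiers lead to a 0-1 knapsack problem, which can give a better bound than the fractional one. Our counterexample is an instance of this gap.

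\para{Certificates from divergences} Lecuyer et al.~\cite{lecuyer} derived certificates from differential privacy. The sum of positive parts above is the hockey-stick divergence of that literature~\cite{barthe}. Its role in tight certificates is developed in~\cite{dvi,zhang,saxena}. Our ingredients come from this tradition. Inequality~\ref{pos} is the pointwise step in the usual proof of the Neyman--Pearson Lemma. Its first use in our chain is the weak duality bound of~\cite{dvi,zhang}. Padding, together with its second use, amounts to a special case of the data processing inequality. What we add is their arrangement into a direct proof, with one threshold read off from the constraint at size $L$. To our knowledge, Theorem~\ref{main} has not been proved in this way before.

\section{Discussion and Limitations}
Our result simplifies a proof and does not enlarge the certified perturbation size. By Theorem~\ref{tight}, a larger size would require more information about the algorithm. Determinism is such information, and we do not determine the best certificate for deterministic algorithms. Moreover, padding relies on the independence of the noise across entries. For correlated noise, the ratio $P_0/P_\del$ may depend on entries outside the support of $\del$, and then the argument does not apply.

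\section{Conclusion}
We gave a short proof that smoothed community detection withstands every structural perturbation up to the certified size of Jia et al. The proof pads the perturbation to that size and keeps the positive terms of a sum twice. We also showed that tightness holds for randomized algorithms and can fail for deterministic ones.

\begin{thebibliography}{99}
\bibitem{barthe} G. Barthe and F. Olmedo. Beyond differential privacy: Composition theorems and relational logic for $f$-divergences between probabilistic programs. In \emph{ICALP}, 2013.
\bibitem{boj} A. Bojchevski, J. Gasteiger, and S. G\"unnemann. Efficient robustness certificates for discrete data: Sparsity-aware randomized smoothing for graphs, images and more. In \emph{ICML}, 2020. arXiv:2008.12952.
\bibitem{chen26} H. Chen, Z. Wei, Y. Huang, Y. Dong, and J. Zhu. Towards the worst-case robustness of large language models. \emph{Transactions on Machine Learning Research}, 2026. arXiv:2501.19040.
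\bibitem{chen17} Y. Chen, Y. Nadji, A. Kountouras, F. Monrose, R. Perdisci, M. Antonakakis, and N. Vasiloglou. Practical attacks against graph-based clustering. In \emph{CCS}, 2017.
\bibitem{cohen} J. Cohen, E. Rosenfeld, and J. Z. Kolter. Certified adversarial robustness via randomized smoothing. In \emph{ICML}, 2019.
\bibitem{dvi} K. Dvijotham et al. A framework for robustness certification of smoothed classifiers using $f$-divergences. In \emph{ICLR}, 2020.
\bibitem{jia} J. Jia, B. Wang, X. Cao, and N. Z. Gong. Certified robustness of community detection against adversarial structural perturbation via randomized smoothing. In \emph{WWW}, pages 2718--2724, 2020. arXiv:2002.03421.
\bibitem{lecuyer} M. Lecuyer, V. Atlidakis, R. Geambasu, D. Hsu, and S. Jana. Certified robustness to adversarial examples with differential privacy. In \emph{IEEE S\&P}, 2019.
\bibitem{lee} G.-H. Lee, Y. Yuan, S. Chang, and T. Jaakkola. Tight certificates of adversarial robustness for randomly smoothed classifiers. In \emph{NeurIPS}, 2019. arXiv:1906.04948.
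\bibitem{np} J. Neyman and E. S. Pearson. On the problem of the most efficient tests of statistical hypotheses. \emph{Philosophical Transactions of the Royal Society A}, 231:289--337, 1933.
\bibitem{saxena} A. Saxena, J. Schuchardt, Y. Scholten, and S. G\"unnemann. Provable robustness against backdoor attacks via the primal-dual perspective on differential privacy. arXiv:2605.21780, 2026.
\bibitem{waniek} M. Waniek, T. Michalak, M. Wooldridge, and T. Rahwan. Hiding individuals and communities in a social network. \emph{Nature Human Behaviour}, 2(2), 2018.
\bibitem{zhang} D. Zhang, M. Ye, C. Gong, Z. Zhu, and Q. Liu. Black-box certification with randomized smoothing: A functional optimization based framework. In \emph{NeurIPS}, 2020. arXiv:2002.09169.
\end{thebibliography}

\appendix
\section{Proof of Theorem~\ref{main}}\label{app:main}
For real numbers $w(\z)$ and weights $0\le\psi(\z)\le1$, comparing term by term gives
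\begin{equation}\label{pos}
\sum_\z\psi(\z)\,w(\z)\le\sum_{\z:\,w(\z)>0}w(\z).
\end{equation}

Let $\|\del\|_0\le L$. Pad $\del$ to a vector $\Del$ of size exactly $L$ by turning zeros into ones. Take the regions and the index $\mu$ that belong to $\Del$, put $t=h_\mu>0$, and define
\[
S=\{\z:P_0(\z)>tP_\del(\z)\},\qquad
T=\{\z:P_0(\z)>tP_\Del(\z)\}=\bigcup_{i<\mu}\HH_i.
\]
(The last equality also holds for $\beta=1/2$, where $\mu=1$, $t=1$, and both sides are empty.)

By Equation~\ref{ratio}, membership in $S$ depends only on the entries in the support of $\del$. The vectors $\x\oplus\del\oplus\eps$ and $\x\oplus\Del\oplus\eps$ agree on these entries, so $P_\del(S)=P_\Del(S)$. Therefore,
\begin{align*}
\pl-t\,p_\del
&\le\sum_\z\Pr(f(\z)=y)\,\big(P_0(\z)-tP_\del(\z)\big) &&\text{since }\pl\le p_0\\
&\le P_0(S)-tP_\del(S) &&\text{by (\ref{pos})}\\
&= P_0(S)-tP_\Del(S)\\
&\le P_0(T)-tP_\Del(T) &&\text{by (\ref{pos}), with $\psi$ the indicator of $S$}\\
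&=\pl-t\,\rho_L &&\text{by (\ref{rho}), multiplied by $t$.}
\end{align*}
Hence $p_\del\ge\rho_L>1/2$, and so $g(\x\oplus\del)=y$. \qed

\section{Proof of Theorem~\ref{tight}}\label{app:tight}
Let $\del$ have any size $l$, and take the regions and the index $\mu$ that belong to $\del$. Following~\cite{lee}, let $\psi^*$ equal 1 on $\bigcup_{i<\mu}\HH_i$, equal
\[
\gamma=\frac{\pl-\sum_{i<\mu}P_0(\HH_i)}{P_0(\HH_\mu)}
\]
on $\HH_\mu$, and equal 0 elsewhere. The choice of $\mu$ gives $0<\gamma\le1$. By the definitions of $\gamma$ and $\rho_l$,
\begin{equation}\label{star}
\sum_\z\psi^*(\z)P_0(\z)=\pl,\qquad\sum_\z\psi^*(\z)P_\del(\z)=\rho_l.
\end{equation}
An algorithm can force $f=1$ by returning the single community $V$. Since $|\Gamma|\ge2$, it can force $f=0$ by returning all singletons. On input $\z$, let $\mathcal{A}^*$ force $f=y$ with probability $\psi^*(\z)$ and $f=1-y$ otherwise. Then $p_0=\pl$ and $p_\del=\rho_l$. If $l>L$, then $\rho_l\le1/2$ by the definition of $L$. \qed

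\para{Randomization is necessary} Take any $n\ge1$, $\beta=0.7$, $\pl=11/14$, and $\|\del\|_0=1$. The two nonempty regions have probabilities $(0.7,0.3)$ under $P_0$ and $(0.3,0.7)$ under $P_\del$. Thus
\[
\rho_1=0.3+\big(\tfrac{11}{14}-0.7\big)\cdot\tfrac73=\tfrac12.
\]
The algorithm $\mathcal{A}^*$ has $p_\del=1/2$, so Theorem~\ref{main} forces $L=0<\|\del\|_0$. Now consider any deterministic algorithm with $p_0\ge\pl$. Its $p_0$ is an integer multiple of $10^{-n}$, so $p_0>11/14$. Since $P_\del\le\frac73P_0$ pointwise, we get $1-p_\del\le\frac73(1-p_0)<\frac12$. Hence $g(\x\oplus\del)=y$ with no tie.

\section{Proof of Proposition~\ref{closed}}\label{app:closed}
Fix $\del$ of size $l$, and put $D(s)=\sum_\z(P_0(\z)-sP_\del(\z))_+$ for $s>0$. Inequality~\ref{pos} and Equation~\ref{star} give $\pl-s\rho_l\le D(s)$. By Equation~\ref{rho}, equality holds at $s=h_\mu$. Therefore, $\rho_l>1/2$ if and only if $\pl>s/2+D(s)$ for some $s>0$.

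Draw $\z$ from $P_\del$. Then $K=k(\z)$ has law $\mathrm{Bin}(l,\beta)$, and $W=P_0(\z)/P_\del(\z)=r^{\,l-2K}$ has mean 1. Using $a_+=(a+|a|)/2$, we obtain
\[
\frac s2+D(s)=\frac s2+\mathbb{E}(W-s)_+=\frac12+\frac12\,\mathbb{E}|W-s|.
\]
The mean absolute deviation $\mathbb{E}|W-s|$ is smallest when $s$ is a median of $W$. Since $W$ is a monotone function of $K$, the positive number $r^{\,l-2m}$ is such a median. The minimum of $s/2+D(s)$ is therefore $\tau_l$. \qed

\end{document}
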